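# The Price of Label Noise in Causation Classification: A Reduction to the Noise-Free Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** A cause-effect classifier can be trained on kernel mean embeddings of labeled samples, but the labels are often wrong. Hu and Yi correct the surrogate loss and bound the excess risk by a global Rademacher complexity multiplied by a noise factor. We construct a classifier whose guarantee is never worse than theirs, up to a universal constant, and compare it with the best possible learner that sees true labels. For the logistic loss, the exponential loss and similar smooth surrogates, and for every bounded Lipschitz class, $n$ noisy labels achieve the minimax risk of $\lceil\kappa n\rceil$ true labels, up to a constant factor and an embedding error that is free of the noise. Here $\kappa$ is an explicit function of the mislabeling probabilities. No entropy, margin or convexity assumption on the class is needed. A matching lower bound holds for every convex class, and it can fail without convexity.

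*Key words:* causation learning, kernel mean embedding, label noise, minimax risk, offset Rademacher complexity.

## 1. Introduction

Lopez-Paz et al. (2015) proposed to learn whether one variable causes another by classifying the kernel mean embedding of their joint distribution. The training labels in this problem come from human judgment and may be wrong. Hu and Yi (in press) account for this with an unbiased loss of the kind introduced by Natarajan et al. (2013). With $n$ labeled samples of sizes $m_1,\dots,m_n$, their Theorem 5 bounds the expected excess surrogate risk by a quantity of order

$$
\frac1{|\rho|}\Big\{\mathfrak R_n+\sqrt{\frac{\log (2n)}{n}}+\frac1n\sum_{i=1}^n\sqrt{\frac{\log (2n)}{m_i}}\Big\}. \tag{1.1}
$$

Here $\mathfrak R_n$ is the Rademacher complexity of the class, and $\rho$ is one minus the sum of the two mislabeling probabilities.

Sharper results are available under additional structure. Van Rooyen and Williamson (2018) give upper and lower bounds for corrupted labels and discuss fast rates under Bernstein conditions. Coudray et al. (2022) obtain nearly minimax rates for VC classes under one-sided noise. Reeve and Kabán (2019) treat smooth regression functions with unknown noise. With true labels, Bachoc et al. (2023) and Fiedler (2026) refine the theory of two-stage sampling. For the squared loss, Liang, Rakhlin and Sridharan (2015) bound the excess risk by an offset Rademacher complexity, and bound the minimax risk from below by a difference of two such complexities.

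These results do not say whether everything achievable with true labels remains achievable with proportionally more noisy labels. We show that it does for smooth surrogates. Our contributions are (1) a localized bound at an effective sample size, under the conditions of Hu and Yi; (2) a proof that this bound is at most a constant times the noise-free minimax risk, whatever the class; and (3) a converse for every convex class. The second is the main result, and we know of no earlier result of this generality.

Section 2 gives the framework. Section 3 presents the classifier and its localized bound, and Section 4 compares it with the noise-free minimax risk. Section 5 discusses limitations. The proofs are in the supplementary material that follows.

## 2. Learning Framework

### 2.1 Notation and Data Format

Let $k$ be a continuous positive-definite kernel on a separable space $\mathcal Z$. Write $\mu_k(P)$ for the mean embedding of $P$ in the reproducing kernel Hilbert space $\mathcal H_k$, and $\mathcal X$ for the set of all such embeddings. The pairs $(P_i,l_i)$, with $l_i\in\{-1,1\}$, are i.i.d. from a mother distribution. Given $(P_i,l_i)$, the sample $\mathcal S_i$ consists of $m_i$ independent draws from $P_i$. The law of $(\mu_k(P_i),l_i)$ is $\mathcal M_k$.

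Let $m$ be the $\lceil n/2\rceil$-th largest of the $m_i$. At least half of the $m_i$ are at most $m$, so

$$
m^{-1/2}\le \frac2n\sum_{i=1}^n m_i^{-1/2}. \tag{2.1}
$$

For a class $\mathcal F$ of functionals on $\mathcal X$ and a surrogate $\varphi$, we assume:

- (R1) Every $f\in\mathcal F$ is $L_{\mathcal F}$-Lipschitz.
- (R2) Every $f\in\mathcal F$ satisfies $|f|\le M$.
- (R3) $\varphi$ is nonnegative and convex, and is $L$-Lipschitz on $[-M,M]$.
- (R4) $k(z,z)\le1$ for all $z$.

For a nonconstant convex surrogate these follow from the conditions of Hu and Yi, whose bounded-loss condition implies (R2).

Put $\ell_f(x,l)=\varphi(-lf(x))$. For a finite signed measure $w$ and a law $Q$ on $\mathcal X\times\{-1,1\}$, define

$$
H(w)=\inf_{f\in\mathcal F}\int\ell_f\,dw,\qquad \mathcal E_Q(f)=\int\ell_f\,dQ-H(Q).
$$

The excess $\varphi$-risk is $\mathcal E=\mathcal E_{\mathcal M_k}$.

Throughout, $\epsilon_i$ are independent uniform signs and $\langle\epsilon,f\rangle_N=N^{-1}\sum_{i\le N}\epsilon_if(x_i)$. Thus $\mathfrak R_N=\mathbb E\sup_f\langle\epsilon,f\rangle_N$, with the $x_i$ drawn under $\mathcal M_k$. With the $x_i$ drawn under $Q$, set

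$$
\omega_N(\lambda;Q)=\mathbb E\sup_{f\in\mathcal F}\big\{\lambda L\langle\epsilon,f\rangle_N-\mathcal E_Q(f)\big\},\qquad 
\Gamma_N(Q)=\sup_{\lambda\ge1}\lambda^{-4}\omega_N(\lambda;Q).
$$

This offset complexity discounts functionals with large excess risk. It satisfies $\Gamma_N(\mathcal M_k)\le L\mathfrak R_N$ and can be of order $1/N$.

### 2.2 Mislabeling Models

We observe $l_i^*$ in place of $l_i$, and the triples $(\mathcal S_i,l_i,l_i^*)$ are independent. In the *misclassification model*, the constants $p_a^*=\mathbb P(l_i^*=a\mid\mathcal S_i,l_i=a)$ are known. Define

$$
\rho=p_1^*+p_{-1}^*-1\ne0,\qquad \beta=p_1^*-p_{-1}^*,\qquad \kappa=\frac{\rho^2}{1-\beta^2}.
$$

Then $\mathbb E(l_i^*\mid\mathcal S_i,l_i)=\beta+\rho l_i$ and $|\rho|+|\beta|\le1$. Hence $\rho^2\le\kappa\le|\rho|$.

In the *reclassification model*, the constants $\mathbb P(l_i=a\mid\mathcal S_i,l_i^*=a)$ are known. Redrawing each label from these probabilities yields data with the law of the correctly labeled data. We do so, and set $\rho=\kappa=1$ and $\beta=0$ for this model.

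## 3. Correcting Mislabeling Effects by Sequential Denoising

Let $\varphi_e$ and $\varphi_o$ be the even and odd parts of $\varphi$, so that $\varphi(-lu)=\varphi_e(u)-l\varphi_o(u)$. The corrected loss of Hu and Yi replaces $l$ by $(l^*-\beta)/\rho$. We replace it by a soft label in $[-1,1]$, chosen to be accurate for comparing the functionals that still look competitive.

- **Step 1.** Keep the $\lceil n/2\rceil$ largest samples. Let $x_i$ be the empirical embedding of the first $m$ observations of $\mathcal S_i$. Form disjoint blocks $I_1,\dots,I_J$ of the retained indices, of sizes $n_j=2^{j-1}$, with $J$ as large as possible. Then $n_J\ge n/8$.

- **Step 2.** Put $\eta=1/128$ and $\hat R_0=0$, and write $A_j=\hat R_j-\inf_{\mathcal F}\hat R_j$. For $j=1,\dots,J$, define
$$
\Phi_j(v)=\sup_{f,g\in\mathcal F}\Big[\frac1{n_j}\sum_{i\in I_j}v_i\{\varphi_o(f(x_i))-\varphi_o(g(x_i))\}-\eta A_{j-1}(f)-\eta A_{j-1}(g)\Big].
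$$
Choose a map $\mathsf d:\{-1,1\}^{n_j}\to[-1,1]^{n_j}$ minimizing $\max_y\mathbb E\{\Phi_j(\mathsf d(y^*)-y)\mid y\}$. Here $y$ ranges over label vectors and $y^*$ is its mislabeled version. Apply $\mathsf d$ to the observed labels of the block to obtain soft labels $s_i$, and set
$$
\hat R_j(f)=\frac1{n_j}\sum_{i\in I_j}\{\varphi_e(f(x_i))-s_i\varphi_o(f(x_i))\}.
$$

- **Step 3.** Return a minimizer $\tilde f$ of $\hat R_J$ over $\mathcal F$.

By (R1), (R2) and separability, suprema may be taken over a countable subclass. If a measurable minimizer is unavailable in Step 3, an $\varepsilon$-minimizer from that subclass adds $2\varepsilon$ to the bounds.

**Theorem 1.** *Assume (R1)–(R4). There is a universal constant $C$ such that, for every mother distribution:*

*(a)* $\ \mathbb E\,\mathcal E(\tilde f)\le C\{\Gamma_{\lceil\kappa n\rceil}(\mathcal M_k)+LL_{\mathcal F}m^{-1/2}\}$;

*(b)* $\ \mathbb E\,\mathcal E(\tilde f)\le C L|\rho|^{-1}\{\mathfrak R_n+L_{\mathcal F}m^{-1/2}\}$.

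The proof is in Section S2. By (2.1), part (b) recovers the bound (1.1) without its logarithms. Part (a) localizes the complexity and removes the noise factor from the embedding error.

The bounds also control the 0-1 risk $R$. Suppose that $\varphi$ is classification-calibrated and that $\mathcal F$ attains the unrestricted minimum of the $\varphi$-risk. Let $R_0$ be the Bayes risk and $\psi_\varphi$ the convex transform of Bartlett, Jordan and McAuliffe (2006). Their inequality $\psi_\varphi(R(f)-R_0)\le\mathcal E(f)$ and Jensen's inequality give $\psi_\varphi(\mathbb ER(\tilde f)-R_0)\le\mathbb E\,\mathcal E(\tilde f)$.

## 4. Comparison with the Noise-Free Minimax Risk

Define

$$
\mathfrak M_N=\inf_{\hat f}\sup_Q\mathbb E\,\mathcal E_Q(\hat f).
$$

The infimum is over all possibly randomized $\mathcal F$-valued rules based on $N$ independent draws from $Q$. Such rules see both the exact embeddings and the true labels. Let $\mathfrak M_n^*$ be the corresponding minimax risk, over mother distributions, of rules that see only $(\mathcal S_i,l_i^*)_{i\le n}$.

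We add one condition, which the logistic and exponential losses satisfy for every $M$:

- (R5) $\varphi$ is twice continuously differentiable, with $\varphi'>0$ and $\varphi''>0$ on $[-M,M]$.

**Theorem 2.** *Assume (R1)–(R5). There are constants $c,C>0$, depending only on $\varphi$ and $M$, with the following properties.*

*(a) For every class $\mathcal F$ and every $N\geq1$,*
$$c\,\mathfrak M_N\le\sup_Q\Gamma_N(Q)\le C\,\mathfrak M_N .$$

*(b) For every class $\mathcal F$ and every mother distribution,*
$$\mathbb E\,\mathcal E(\tilde f)\le C\big\{\mathfrak M_{\lceil\kappa n\rceil}+L_{\mathcal F}m^{-1/2}\big\}.$$

*(c) If $\mathcal F$ is convex, then in the misclassification model, for all sample sizes $m_i$,*
$$\mathfrak M_n^*\ge c\,\mathfrak M_{\lceil\kappa n\rceil}.$$

The proof is in Sections S3 and S4. Part (b) transfers any distribution-free guarantee of any $\mathcal F$-valued learner to noisy labels, and $\tilde f$ does not need to know that learner. For convex classes, parts (b) and (c) give $\mathfrak M_n^*\asymp\mathfrak M_{\lceil\kappa n\rceil}$ once the embedding error is negligible.

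For instance, the logistic regression of Hu and Yi uses a convex class of dimension $r+1$. Inequality (S.13) below gives $\mathfrak M_N\le C(r+1)/N$ for such a class. The excess risk of $\tilde f$ is therefore of order at most $(r+1)/(\kappa n)+L_{\mathcal F}m^{-1/2}$, whereas (1.1) is never below $1/(|\rho|\sqrt n)$ in order.

**Example 1 (the corrected-loss minimizer does not satisfy part (b)).** Let $\mathcal Z=\mathbb N$ and $k(z,z')=I\{z=z'\}$, and write $e_z=k(z,\cdot)$. Let $\mathcal F$ consist of the constant $1$ and the 2-Lipschitz functionals

$$f_s(x)=\sum_zs_z(1-2\|x-e_z\|)_+,\qquad \sum_zs_z^4\le1 .$$

Take $P=\delta_z$ with $z$ uniform on $\{1,\dots,n^3\}$, and take $l=1$, $\beta=0$, $\rho=n^{-1/3}$ and $m_i=n$.

With probability tending to one, the sampled $z_i$ are distinct. The choice $s_{z_i}=n^{-1/4}l_i^*$ then has corrected empirical risk $\varphi_e(n^{-1/4})-n^{1/3}\varphi_o(n^{-1/4})$, which tends to $-\infty$. The corrected empirical risk of the constant tends to $\varphi(-1)$ in probability. The minimizer is therefore some $f_s$, whose excess risk is at least $\varphi(0)-\varphi(-1)-Ln^{-3/4}$. This stays bounded away from zero.

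On the other hand, the bumps have disjoint supports, so Hölder's inequality bounds the Rademacher complexity under any law by $2N^{-1/4}$. Hence $\mathfrak M_{\lceil\kappa n\rceil}$ and $\mathbb E\,\mathcal E(\tilde f)$ are both $O(n^{-1/12})$.

**Example 2 (part (c) needs convexity).** Use the exponential loss and $f_t=\log(1+tu)$ for $|t|\le1/2$, where $u:\mathcal X\to[-1,1]$ is Lipschitz and attains both endpoints. When all labels equal $-1$, the risk is $1+t\mathbb Eu$. Testing $\mathbb Eu=\pm cN^{-1/2}$ shows that $\mathfrak M_N\ge cN^{-1/2}$.

Now let $p_{-1}^*=1$ and $p_1^*=\rho$, so that $\kappa\asymp\rho$. The corrected loss is

$$1+tu+\rho^{-1}I\{l^*=1\}\chi(tu),\qquad \chi(y)=(1+y)^{-1}-1-y .$$

First take exact embeddings, and put $v=\mathbb E(u^2I\{l=1\})$. Let $a_1$ and $a_2$ be the suprema over $t$ of the absolute centered empirical derivatives of $1+tu$ and of the last term. Then $\mathbb Ea_1\le n^{-1/2}$. The inequality $\sup h^2\le2\int(h^2+h'^2)$ on a unit interval gives $\mathbb Ea_2^2\le Cv/(\rho n)$.

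The empirical minimizer $\hat t$ and the population minimizer $t_0$ satisfy

$$cv(\hat t-t_0)^2\le\mathcal E(f_{\hat t})\le(a_1+a_2)|\hat t-t_0| .$$

So $\mathcal E(f_{\hat t})\le 2a_1+Ca_2^2/v$, the last term being absent when $v=0$. Empirical embeddings add $O(m^{-1/2})$. With $\rho=n^{-1/2}$ and $m_i=n$, we get $\mathfrak M_n^*=O(n^{-1/2})$, while $\mathfrak M_{\lceil\kappa n\rceil}\ge cn^{-1/4}$.

## 5. Discussion

For smooth surrogates, known label noise costs at most a factor $1/\kappa$ in the number of labeled pairs, up to a constant in the risk. For every convex class this cost is attained.

Several questions remain. Step 2 is a convex program of exponential size, so our results concern statistical and not computational efficiency. The mislabeling probabilities are assumed known, as in Hu and Yi. Theorem 1 covers the hinge loss, but Theorem 2 does not. The minimax risks refer to rules with values in $\mathcal F$. Finally, we do not claim that the term $m^{-1/2}$ is optimal for each class.

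## Supplementary Material

### S1. Tools

Write $X\preceq Y$ if $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for every convex $\Phi$. Products of vectors are taken coordinatewise. We use the following elementary facts.

- Taking a conditional expectation decreases a vector in this order. So does shrinking or deleting an independent centered summand.
- Vectors with independent coordinates can be compared one coordinate at a time.
- If $X$ has independent centered coordinates, then $X\preceq2X\epsilon$.
- A centered scalar $X$ satisfies $X\preceq a\epsilon$ if $|X|\le a$, and $a\epsilon\preceq X$ if $|X|\ge a$.
- A sum of $q$ independent signs dominates $\sqrt{q/2}\,\epsilon$, by Khintchine's inequality.

*Contraction* (see Meir and Zhang 2003). If $|a_i(f)-a_i(g)|\le|b_i(f)-b_i(g)|$ for all $i,f,g$, then for any offset $A$,
$$\mathbb E\sup_f\Big\{\sum_i\epsilon_ia_i(f)-A(f)\Big\}\le\mathbb E\sup_f\Big\{\sum_i\epsilon_ib_i(f)-A(f)\Big\}.$$

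*Selector decomposition* (Talagrand 2021, Theorem 11.12.1, which rests on Bednorz and Latała 2014 and Bednorz and Martynek 2022). Let $T\subset\mathbb R^r$ be finite, let $\xi_i'$ be independent Bernoulli$(p)$ variables with $p\le1/2$, and put $S=\mathbb E\sup_T|\sum_it_i(\xi_i'-p)|$. Then $T\subset T_1+T_2$, where
$$
\gamma_2(T_1,\|\cdot\|_2)\le CS/\sqrt p,\qquad\gamma_1(T_1,\|\cdot\|_\infty)\le CS,\qquad\mathbb E\sup_{T_2}\sum_i|t_i|\xi_i'\le CS .
$$
Here $\gamma_1$ and $\gamma_2$ are the generic chaining functionals.

*Two-distance chaining* (Talagrand 2021, Theorem 4.5.13). A centered process whose increments have tails at most $2\exp\{-\min(u^2/d_2^2,u/d_1)\}$ has expected supremum at most $C\{\gamma_2(T,d_2)+\gamma_1(T,d_1)\}$.

We also use Sudakov's minoration, the Sudakov–Fernique comparison, Kahane's moment inequality, and concentration for convex Lipschitz functions of signs. See Ledoux and Talagrand (1991).

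### S2. Proof of Theorem 1

Constants in this section are universal, and $\xi_i$ are independent Bernoulli$(\kappa)$ variables.

**Lemma 1.** *There is $C_0\ge4$ such that, for every convex $\Phi:\mathbb R^r\to\mathbb R$,*
$$
\min_{\mathsf d}\max_y\mathbb E\{\Phi(\mathsf d(y^*)-y)\mid y\}\le\min\big\{\mathbb E\Phi(C_0\xi\epsilon/\kappa),\ \mathbb E\Phi(C_0\epsilon/|\rho|)\big\}.
$$

*Proof.* By the minimax theorem, it suffices to fix a prior on $y$ and show that $V=\mathbb E(y\mid y^*)-y$ is dominated by both comparison vectors.

Put $\zeta_i=(y_i^*-\beta)/\rho-y_i$. Then $V=\zeta-\mathbb E(\zeta\mid y^*)$, so
$$\mathbb E\Phi(V)\le\tfrac12\mathbb E\Phi(2\zeta)+\tfrac12\mathbb E\Phi(-2\zeta).$$
Given $y$, the $\zeta_i$ are independent, centered and bounded by $2/|\rho|$. Hence $V\preceq4\epsilon/|\rho|$.

The two conditional variances of $y_i^*$ sum to $2(1-\beta^2-\rho^2)$, so $\operatorname{Var}(\zeta_i\mid y)\le2/\kappa$. Also $|\zeta_i|\le2/\kappa$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the centered vector $V$ satisfies
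$$
\|V\|_\infty\le2,\qquad\mathbb Ee^{\langle t,V\rangle}\le e^{8\|t\|_2^2/\kappa}\quad\text{whenever }\|t\|_\infty\le\kappa/4. \tag{S.1}
$$

Let $T$ be finite, and translate it so that $0\in T$. Apply the selector decomposition with $p=\kappa/2$. Symmetrization gives $S\le4\mathbb E\sup_T\langle t,\xi\epsilon\rangle$. By (S.1), Chernoff's bound and two-distance chaining,
$$\mathbb E\sup_{T_1}\langle t,V\rangle\le C\{\kappa^{-1/2}\gamma_2(T_1,\|\cdot\|_2)+\kappa^{-1}\gamma_1(T_1,\|\cdot\|_\infty)\}\le CS/\kappa .$$
Moreover, $\sup_{T_2}\langle t,V\rangle\le2\sup_{T_2}\|t\|_1\le CS/\kappa$. With $W=C_0\xi\epsilon/\kappa$, this proves
$$
\mathbb E\sup_T\langle t,V\rangle\le\mathbb E\sup_T\langle t,W\rangle. \tag{S.2}
$$

To pass to general $\Phi$, we use the tensorization idea of Liu (2025) and van Handel (2025). Concatenating $q$ independent copies of $V$ preserves (S.1), and hence (S.2). For each of the finitely many values $v$ of $V$, choose an affine minorant $\langle t_v,\cdot\rangle-a_v$ of $\Phi$ that is exact at $v$. Apply (S.2) to
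$$T=\Big\{(t_{v_1},\dots,t_{v_q}):\sum_ja_{v_j}\le q(\mathbb Ea_V+\varepsilon)\Big\},$$
and divide by $q$. The right side is at most $\mathbb E\Phi(W)+\mathbb Ea_V+\varepsilon$. By the law of large numbers, the lower limit of the left side is at least $\mathbb E\langle t_V,V\rangle=\mathbb E\Phi(V)+\mathbb Ea_V$. Let $\varepsilon\to0$. ∎

Let $Q$ be the common law of the retained pairs $(x_i,l_i)$. Put $N=\lceil\kappa n\rceil$ and $\Gamma=\Gamma_N(Q)$. We first show, using nothing about $Q$, that
$$
\mathbb E\,\mathcal E_Q(\tilde f)\le C\Gamma. \tag{S.3}
$$

*Preliminary bounds.* For any $f$ and $g$,
$$2\omega_1(2;Q)\ge2L\,\mathbb E|f-g|-\mathcal E_Q(f)-\mathcal E_Q(g)\ge\mathcal E_Q(f)-3\mathcal E_Q(g).$$
Therefore
$$
\sup_f\mathcal E_Q(f)\le2\omega_1(2;Q)\le2\omega_N(2N;Q)\le32N^4\Gamma. \tag{S.4}
$$
This proves (S.3) when $\kappa n<1$, so assume $\kappa n\ge1$.

For $r\le n$ and $\lambda\ge1$, we claim that
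$$
\mathbb E\sup_f\Big\{\frac{\lambda L}{\kappa r}\sum_{i\le r}\xi_i\epsilon_if(x_i)-\mathcal E_Q(f)\Big\}\le16\Big(\frac{\lambda N}{\kappa r}\Big)^4\Gamma. \tag{S.5}
$$
Condition on $K=\sum_i\xi_i$. If $K\le N$, add centered terms. If $K>N$, average over subsets of size $N$. In both cases the conditional expectation is at most $\omega_N(\lambda\max(K,N)/(\kappa r);Q)$. The bound $\mathbb EK^4\le15N^4$ now gives (S.5).

*The recursion.* We use a soft version of iterative localization (compare Koltchinskii 2006). Write $R_Q(f)=\int\ell_f\,dQ$, and define
$$
\Delta_j=\sup_{f,g}\big\{(R_Q-\hat R_j)(f)-(R_Q-\hat R_j)(g)-\tfrac12\mathcal E_Q(f)-\tfrac12\mathcal E_Q(g)\big\}.
$$
The definition says that $\frac12\mathcal E_Q(f)+A_j(g)\le\Delta_j+A_j(f)+\frac32\mathcal E_Q(g)$ for all $f,g$. Consequently,
$$
\tfrac12\mathcal E_Q-\Delta_j\le A_j\le\tfrac32\mathcal E_Q+\Delta_j. \tag{S.6}
$$

Insert the empirical risk of block $j$ with its true labels between $R_Q$ and $\hat R_j$. This splits $\Delta_j$ into a sampling part and a labeling part, each with offsets $\frac14\mathcal E_Q$.

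By symmetrization and contraction, the sampling part has mean at most $\frac12\omega_{n_j}(8;Q)$. By Jensen's inequality over $\xi$, this is bounded by (S.5) with $\lambda=8$ and $r=n_j$.

By the right side of (S.6), the labeling part is at most $\Phi_j(s-l)+2\eta\Delta_{j-1}$. Apply Lemma 1 conditionally on the earlier blocks and on $(x_i,l_i)_{i\in I_j}$. Then use the left side of (S.6) and contraction. This gives
$$
\mathbb E\Phi_j(s-l)\le\eta\,\mathbb E\sup_f\Big\{\frac{2C_0L}{\eta\kappa n_j}\sum_{i\in I_j}\xi_i\epsilon_if(x_i)-\mathcal E_Q(f)\Big\}+2\eta\,\mathbb E\Delta_{j-1}.
$$

Since $N/(\kappa n_j)\le16\cdot2^{J-j}$ and $4\eta=1/32$, (S.5) yields
$$\mathbb E\Delta_j\le\tfrac1{32}\mathbb E\Delta_{j-1}+C\,16^{J-j}\Gamma .$$
By (S.4) and $N\le4\cdot2^J$, we have $\Delta_0\le C16^J\Gamma$. Iterating gives $\mathbb E\Delta_J\le C\Gamma$. Since $A_J(\tilde f)=0$, (S.6) proves (S.3).

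*Embedding error.* By (R4), $\mathbb E\|x_i-\mu_k(P_i)\|\le m^{-1/2}$. Put $a=LL_{\mathcal F}m^{-1/2}$. Then $|\mathcal E-\mathcal E_Q|\le2a$ and $\omega_N(\lambda;Q)\le\omega_N(\lambda;\mathcal M_k)+(\lambda+2)a$. This proves (a).

For (b), use the second comparison in Lemma 1. This amounts to replacing $(\kappa,L)$ by $(1,L/|\rho|)$ throughout the argument. The resulting complexity is at most $L\mathfrak R_n/|\rho|$. ∎

### S3. Proof of Theorem 2(a) and (b)

Applying (S.3) with true labels and exact embeddings gives $\mathfrak M_N\le C\sup_Q\Gamma_N(Q)$. We prove the reverse inequality. Part (b) then follows from Theorem 1(a). Fix $N$ and write $\mathfrak M=\mathfrak M_N$.

#### S3.1 A resampling inequality

The next lemma says that resampling cannot lower the optimal risk by much more than the minimax risk. It holds for any bounded loss.

**Lemma 2.** *Let $N'\le N$, and let $Z_j\sim Q_j$, $j\le N'$, be independent with finitely supported laws. Put $\bar Q=\sum_jQ_j/N'$ and $\hat Q=\sum_j\delta_{Z_j}/N'$. For $0<\theta<1$,*
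$$
H(\bar Q)-\mathbb EH\{\theta\bar Q+(1-\theta)\hat Q\}\le C\log(e/\theta)\,(N/N')^2\,\mathfrak M .
$$

*Proof.* *Step 1: a Dirichlet prior.* We use the gamma representation and conjugacy of the Dirichlet prior (Ferguson 1973). Set $p=e^{-9}$, $q=p/(1-p)$ and $\alpha=6N/q$. Let $\gamma$ have independent Gamma$(\alpha\bar Q(z),1)$ masses. Its total mass $|\gamma|$ is independent of the Dirichlet law $\mathsf D=\gamma/|\gamma|$.

Given $\gamma$, let $\Pi$ be a Poisson process with intensity $q\gamma$, and put $\tilde\Pi=\Pi-q\alpha\bar Q$. The count $|\Pi|$ is independent of $\mathsf D$, with mean $6N$ and variance at most $12N$. By Chebyshev's inequality, $\mathbb P(|\Pi|\ge N)\ge1/2$.

The jumps of $\gamma$ have intensity $\alpha\bar Q(dz)\,u^{-1}e^{-u}du$. The negative binomial measure $\Pi$ has jumps of size $j$ with intensity $\alpha\bar Q(dz)\,p^j/j$. We have
$$\int_{4j}^{4j+4}u^{-1}e^{-u}du\ge \frac{e^{-4j-4}}{j+1}\ge \frac{p^j}{j}.$$
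So the jumps of $\gamma$ in $[4j,4j+4)$ can be thinned to the latter intensity. Condition on the locations and indices $j$ of the retained jumps. Then shrink their mean sizes, which are at least $4j$, to $4j$. This proves
$$
4\tilde\Pi\preceq\gamma-\alpha\bar Q. \tag{S.7}
$$

For a centered random measure $X$, put $\Delta(X)=H(\alpha\bar Q)-\mathbb EH(\alpha\bar Q+X)$. Since $H$ is concave, $\Delta$ is monotone for $\preceq$, and $\Delta(tX)\le t\Delta(X)$ for $0\le t\le1$.

Let $\mathsf D_i$ be the posterior mean of $\mathsf D$ after $i$ draws. Put $g_i=H(\bar Q)-\mathbb EH(\mathsf D_i)$ and $g_\infty=H(\bar Q)-\mathbb EH(\mathsf D)$. The $g_i$ are nonnegative and nondecreasing. The Bayes risk with $N$ draws is $g_\infty-g_N$, so $g_\infty-g_N\le\mathfrak M$.

Conjugacy gives $\alpha\bar Q+\Pi=(\alpha+|\Pi|)\mathsf D_{|\Pi|}$. By the homogeneity of $H$ and (S.7),
$$
\frac{\alpha g_N}{2(1+q)}\le\mathbb E\Big\{\frac{\alpha+|\Pi|}{1+q}\,g_{|\Pi|}\Big\}=\Delta\Big(\frac{\tilde\Pi}{1+q}\Big)\le\frac{\Delta(\gamma-\alpha\bar Q)}{4(1+q)}=\frac{\alpha g_\infty}{4(1+q)} .
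$$
Thus $g_N\le g_\infty/2$. It follows that $g_\infty\le2\mathfrak M$ and $\Delta(4\tilde\Pi)\le2\alpha\mathfrak M$.

*Step 2: one small move.* Since $p\alpha\ge N'$, the unit jumps of $\Pi$ contain independent Poisson processes $\Pi_j$ with intensities $Q_j$. Generate $\Pi_j$ from a Poisson number of terms of an i.i.d. sequence whose first term is $Z_j$. Then
$$\mathbb E(\Pi_j-Q_j\mid Z_j)=(1-e^{-1})(\delta_{Z_j}-Q_j).$$
Hence $N'(\hat Q-\bar Q)\preceq4\tilde\Pi$. With $s=N'/\alpha$, we obtain
$$
H(\bar Q)-\mathbb EH\{(1-s)\bar Q+s\hat Q\}\le2\mathfrak M. \tag{S.8}
$$

*Step 3: iteration.* Start from $Q_j^0=Q_j$. Independently over $j$, draw $Z_j^t\sim Q_j^t$ and put $Q_j^{t+1}=(1-s)Q_j^t+s\delta_{Z_j^t}$. Applying (S.8) at each step gives $H(\bar Q)-\mathbb EH(\bar Q^T)\le2T\mathfrak M$.

Put $\theta_T=(1-s^2)^T$. Induction on $T$ gives $\mathbb EQ_j^T=Q_j$ and
$$\mathbb E(Q_j^T\otimes Q_j^T)=\theta_T\,Q_j\otimes Q_j+(1-\theta_T)\operatorname{diag}Q_j .$$
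Therefore $Z_j^T\sim Q_j$ and $\mathbb E(Q_j^T\mid Z_j^T)=\theta_TQ_j+(1-\theta_T)\delta_{Z_j^T}$. By Jensen's inequality, the left side of the lemma at $\theta_T$ is at most $2T\mathfrak M$. That side is nonincreasing in $\theta$, so it suffices to take $T=\lceil s^{-2}\log(1/\theta)\rceil$. ∎

#### S3.2 Diameter and local entropy

From now on, constants depend only on $\varphi$ and $M$. By (R5), the function $\vartheta=\varphi_e'/\varphi_o'$ is an increasing bi-Lipschitz map of $[-M,M]$ onto $[-1+2\tau,1-2\tau]$ for some $\tau>0$. For $u,s\in[-M,M]$, put
$$b(u,s)=\varphi_e(u)-\varphi_e(s)-\vartheta(s)\{\varphi_o(u)-\varphi_o(s)\}.$$
This is the excess loss of $u$ when the label has mean $\vartheta(s)$. By Taylor's formula,
$$
c(u-s)^2\le b(u,s)\le C(u-s)^2. \tag{S.9}
$$

Let $D=\sup_{f,g,x}|f(x)-g(x)|\le2M$. We claim that
$$
D\le CN\mathfrak M. \tag{S.10}
$$
Fix $x$, and let $h(t)=\sup_f\{t\varphi_o(f(x))-\varphi_e(f(x))\}$. Take a regular grid on $[-1+\tau,1-\tau]$ with a sufficiently small mesh $\delta\asymp N^{-1/2}$, where $\delta\le\tau$. At an interior grid point $t$, consider the laws concentrated at $x$ with label means $t\pm\delta$. The two excess risks of any $f$ sum to at least $h(t+\delta)+h(t-\delta)-2h(t)$. By Le Cam's two-point bound, this second difference is at most $4\mathfrak M$.

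There are at most $2/\delta$ such second differences. They sum to $\delta\{\varphi_o(\sup_ff(x))-\varphi_o(\inf_ff(x))\}$, because $h$ is affine on the two outer cells with these slopes. This proves (S.10). If $\mathfrak M=0$ the theorem is now trivial, so assume $\mathfrak M>0$.

Fix points $x_1,\dots,x_N$ and write $\|f\|^2=N^{-1}\sum_if(x_i)^2$. Balls are taken in $\mathcal F$, with centers in $\mathcal F$.

**Lemma 3.** *There is $c_1>0$ with the following property. Suppose that $N'\le N$ and $(N/N')^2\mathfrak M\le c_1R^2$. Then every $R/2$-separated subset $T$ of a ball of radius $R$ satisfies $\log|T|\le CN'R^2$.*

*Proof.* We combine decorrelation by conditioning (Raghavendra and Tan 2012) with the coupling of Marton (1996).

Let $F$ be uniform on $T$. Given $F$, draw i.i.d. pairs $Z_j=(X_j,Y_j)$, with $X_j$ uniform on the fixed points and $\mathbb E(Y_j\mid X_j,F)=\vartheta(F(X_j))$. Write $Z^i=(Z_1,\dots,Z_i)$. The conditional mutual informations $\iota_i=I(F;Z_{i+1}\mid Z^i)$ are nonincreasing, and $\iota_0\le CR^2$.

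Let $K$ be a large integer constant, and suppose that $\log|T|>3KN'\iota_0$. Choose $i\in\{0,N',\dots,(K-1)N'\}$ with $\iota_i-\iota_{i+N'}\le\iota_0/K$. Put
$$s(x)=\vartheta^{-1}\big(\mathbb E\{\vartheta(F(x))\mid Z^i\}\big),\qquad\sigma^2=\mathbb E\|F-s\|^2 .$$
By Fano's inequality, identifying $F$ with probability $0.9$ requires information at least $0.9\log|T|-0.33\ge0.4\log|T|$. The data $Z^i$ carry less than this. Hence $\mathbb P(\|F-s\|\ge R/4)\ge0.1$, and $\sigma^2\ge R^2/160$.

Let $(X,Y)$ denote the next $N'$ observations. Given $(Z^i,X)$, let $\pi$ be the product law on labels with means $\vartheta(s(X_j))$. By the chain rule, the mean relative entropy of the conditional law of $Y$ with respect to $\pi$ is
$$\sum_{j=i}^{i+N'-1}(\iota_i-\iota_j)\le N'\iota_0/K .$$

Given $(Z^i,X)$ and the preceding labels, let $\nu_j$ be the law of $Y_j$. Couple $Y_j$ maximally with $Y_j'\sim\pi_j$, using fresh randomness for each $j$. Then $Y'$ has conditional law $\pi$, and $Y'$ is independent of $F$ given $(Z^i,X,Y)$. The conditional probability of $Y_j\ne Y_j'$ is $(1-\pi_j(Y_j)/\nu_j(Y_j))_+$. Since $(u-1)^2/u\le2(u\log u-u+1)$ for $u\ge1$,
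$$
\sum_j\mathbb E\big\{\mathbb P(Y_j\ne Y_j'\mid Z^i,X,Y)^2\big\}\le2N'\iota_0/K .
$$

Apply Lemma 2, conditionally on $(Z^i,X)$, to the pairs $(X_j,Y_j')$. By (S.9), $H(\bar Q)\ge\int\ell_s\,d\bar Q$. Bound the other infimum by its value at $F$. The expected left side of Lemma 2 is then at least
$$
\theta\,\mathbb E\int(\ell_s-\ell_F)\,d\bar Q+(1-\theta)\,\mathbb E\int(\ell_s-\ell_F)\,d\hat Q .
$$
By (S.9), the first expectation is at least $-C\sigma^2$, and the second would be at least $c\sigma^2$ with $Y$ in place of $Y'$. By the Cauchy–Schwarz inequality, this replacement changes it by at most $2L\sigma\sqrt{2\iota_0/K}\le C\sigma^2/\sqrt K$.

Choosing $K$ large and $\theta$ small gives $cR^2\le C(N/N')^2\mathfrak M$. This is a contradiction when $c_1$ is small. ∎

For $S\subset\mathcal F$, put $\mathsf r(S)=\mathbb E\sup_S\langle\epsilon,f\rangle_N$ on the fixed points. Let $\phi(R)$ be the supremum of $\mathsf r$ over balls of radius $R$. If $S$ is covered by balls of radius $r$ with centers in $T$, concentration and a maximal inequality give
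$$
\mathsf r(S)\le\mathsf r(T)+\phi(r)+Cr\sqrt{\log|T|/N}. \tag{S.11}
$$

**Lemma 4.** *For all $R>0$, $\ \phi(R)\le C(R^{3/2}\mathfrak M^{1/4}+\mathfrak M)$.*

*Proof.* Fix $g\in\mathcal F$, and give the point $x_j$ an independent label $Y_j$ with mean $\vartheta(g(x_j))$. Lemma 2 with $N'=N$ and $\theta=1/2$ gives
$$
\mathbb E\sup_f\frac1N\sum_j\Big[\tfrac12(Y_j-\mathbb EY_j)\{\varphi_o(f(x_j))-\varphi_o(g(x_j))\}-b(f(x_j),g(x_j))\Big]\le C\mathfrak M .
$$
We have $\tau\epsilon_j\preceq Y_j-\mathbb EY_j$ and $\varphi_o'\ge c$. Contraction and (S.9) therefore give $\phi(R)\le C(R^2+\mathfrak M)$.

For $\mathfrak M/c_1\le R^2\le D^2$, take $N'=\lceil N\sqrt{\mathfrak M/(c_1R^2)}\rceil\le N$. By (S.10), $N'\le CN\sqrt{\mathfrak M}/R$. Let $T$ be a maximal $R/2$-separated subset of a ball of radius $R$. Then $\mathsf r(T)\le R\sqrt{2\log|T|/N}$, so Lemma 3 and (S.11) give
$$\phi(R)\le\phi(R/2)+CR^{3/2}\mathfrak M^{1/4}.$$
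Iterate until $R^2<\mathfrak M/c_1$, and then use the first bound. For $R>D$, we have $\phi(R)=\phi(D)$. ∎

#### S3.3 Sets of near-minimizers

In a nonconvex class, near-minimizers can be far apart, so a bound for balls is not enough. Attach arbitrary labels to the fixed points and let $Q$ be the resulting empirical law. Put $S_\varepsilon=\{f:\mathcal E_Q(f)\le\varepsilon\}$.

**Lemma 5.** *For $\varepsilon\ge\mathfrak M$, $\ \mathsf r(S_\varepsilon)\le C\varepsilon^{3/4}\mathfrak M^{1/4}$.*

*Proof.* Every excess risk is at most $LD$, so we may assume $\varepsilon\le LD$. Put $N'=\lceil N\sqrt{\mathfrak M/\varepsilon}\rceil$. By (S.10), $N'\le CN\sqrt{\mathfrak M/\varepsilon}$.

Fix $f_0\in S_\varepsilon$ and a finite set $T\subset S_\varepsilon$. Let $U$ be the centered version of the vector $(\ell_{f_0}(Z)-\ell_f(Z))_{f\in T}$, where $Z\sim Q$. For independent copies $U^j$, Lemma 2 with $Q_j=Q$ and $\theta=1/2$ gives
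$$\mathbb E\max_f\sum_{j\le N'}U_f^j\le CN'\varepsilon .$$

We transfer this bound to a Gaussian vector $G$ with the covariance of $U$. We use a multiplicative form of Lindeberg's replacement for the soft maximum (compare Chatterjee 2005). Let $\Lambda(v)=\log\sum_fe^{v_f}$ and $t=1/(4LD)$. For fixed $v$, put
$$\pi_f=e^{v_f-\Lambda(v)},\qquad \bar U=\sum_f\pi_fU_f,\qquad V_f=\mathbb E(U_f-\bar U)^2 .$$
Then $t|U_f-\bar U|\le1$. We have $e^u\ge1+u+u^2/3$ on $[-1,1]$ and $\log(1+u)\ge u/2$ on $[0,1]$. Hence
$$
\mathbb E\Lambda(v+tU)-\Lambda(v)=\mathbb E\log\sum_f\pi_fe^{t(U_f-\bar U)}\ge\frac{t^2}6\sum_f\pi_fV_f .
$$
The same identity for $G$, followed by Jensen's inequality, gives
$$
\mathbb E\Lambda(v+tG/3)-\Lambda(v)\le\log\sum_f\pi_fe^{t^2V_f/18}\le\frac{t^2}9\sum_f\pi_fV_f .
$$
Replacing the $N'$ summands one at a time yields
$$\tfrac t3\sqrt{N'}\,\mathbb E\max_fG_f\le CtN'\varepsilon+\log|T| .$$

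Let $g_0,g_1,\dots,g_N$ be independent standard normal variables, independent of $G$. Put $w(T)=\mathbb E\max_TN^{-1/2}\sum_{i\ge1}g_if(x_i)$. The process $G_f+g_0\mathcal E_Q(f)$ has increment variances $\int(\ell_f-\ell_g)^2dQ\ge c\|f-g\|^2$. The Sudakov–Fernique comparison gives
$$
w(T)\le C\big(\sqrt{N'}\,\varepsilon+D\log|T|/\sqrt{N'}\big).
$$

Put $h=N'\varepsilon/D$. By (S.10), $h\ge c$. If $T$ is $r$-separated and has $\lceil e^h\rceil$ elements, Sudakov's minoration gives $r\sqrt h\le Cw(T)\le C\sqrt{N'}\varepsilon$. Hence $r\le C\sqrt{D\varepsilon}\le C_1\sqrt\varepsilon$.

Now take $r=2C_1\sqrt\varepsilon$ and a maximal $r$-separated set $T\subset S_\varepsilon$. It must satisfy $\log|T|\le h$, so $w(T)\le C\sqrt{N'}\varepsilon$. Both $\mathsf r(T)$ and $r\sqrt{\log|T|/N}$ are at most $Cw(T)/\sqrt N\le C\varepsilon^{3/4}\mathfrak M^{1/4}$. Inequality (S.11) and Lemma 4 complete the proof. ∎

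#### S3.4 Completion of the proof

Let $\Omega(\lambda)$ be the supremum, over all labeled sets of $N$ points with empirical law $Q$, of
$$\mathbb E_\epsilon\sup_f\{\lambda L\langle\epsilon,f\rangle_N-\mathcal E_Q(f)\}.$$

For $\lambda\ge1$, put $\varepsilon_j=2^j\lambda^4\mathfrak M$ and fix $f_0\in S_{\varepsilon_0}$. Let $W_j=L\sup_{S_{\varepsilon_j}}|\langle\epsilon,f-f_0\rangle_N|$. Lemma 5 and Kahane's inequality give $\mathbb EW_j^8\le C\varepsilon_j^6\mathfrak M^2$. Since $(u-a)_+\le u^8/a^7$, the last displayed expectation is at most
$$
\lambda\mathbb EW_0+\sum_{j\ge1}\mathbb E(\lambda W_j-\varepsilon_{j-1})_+\le C\lambda^4\mathfrak M+C\sum_{j\ge1}\lambda^8\mathfrak M^2/\varepsilon_j .
$$
Thus $\Omega(\lambda)\le C\lambda^4\mathfrak M$.

Finally, let $Q$ be arbitrary. Let $\hat Q$ and $\hat Q'$ be independent empirical laws of size $N$, with $\hat Q$ carrying the points $x_i$. Write $Q\ell_f$ for $\int\ell_f\,dQ$. By Jensen's inequality,
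$$
\omega_N(\lambda;Q)\le H(Q)+\mathbb E\sup_f\{\lambda L\langle\epsilon,f\rangle_N-\tfrac12\hat Q\ell_f\}+\mathbb E\sup_f(\tfrac12\hat Q-\hat Q')\ell_f .
$$
In the last term, write $\frac12\hat Q-\hat Q'=\frac34(\hat Q-\hat Q')-\frac14(\hat Q+\hat Q')$, then symmetrize and contract. This gives
$$
\omega_N(\lambda;Q)\le H(Q)-\mathbb EH(\hat Q)+\tfrac12\Omega(2\lambda)+\tfrac12\Omega(3).
$$
Concavity of $H$, symmetrization and contraction also give
$$H(Q)-\mathbb EH(\hat Q)\le\tfrac12\{H(Q)-\mathbb EH(2\hat Q-Q)\}\le\tfrac12\omega_N(4;Q).$$
For $\lambda\ge4$, this term can be absorbed on the left. By monotonicity in $\lambda$,
$$
\omega_N(\lambda;Q)\le2\,\Omega(8\lambda)\qquad\text{for all }\lambda\ge1. \tag{S.12}
$$
Hence $\Gamma_N(Q)\le C\mathfrak M_N$. ∎

### S4. Proof of Theorem 2(c)

Let $\mathcal F$ be convex and $N=\lceil\kappa n\rceil$. For $g\in\mathcal F$ and a list of points $x_j$, define
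$$
\Psi(v)=\sup_d\sum_j(v_jd_j-d_j^2),
$$
where $d$ ranges over the closure of $\{(f(x_j)-g(x_j))_j:f\in\mathcal F\}$. This set is convex and contains $0$. Therefore $a\Psi(v)\le\Psi(av)\le a^2\Psi(v)$ for $a\ge1$.

Let $u(t)$ be the supremum of $\mathbb E\Psi(t\epsilon)$ over $g$ and over lists of at most $N$ points. Splitting a list of $K$ points into pieces shows that its value is at most $\lceil K/N\rceil u(t)$.

For an empirical law $Q$, strong convexity at the midpoint gives $\mathcal E_Q(f)+\mathcal E_Q(g)\ge c\|f-g\|^2$. Letting $\mathcal E_Q(g)\to0$, we get $\Omega(\lambda)\le C\lambda^2u(1)/N$ for $\lambda\ge1$. By (S.12) and part (a),
$$
\mathfrak M_N\le Cu(1)/N. \tag{S.13}
$$
For a class of dimension $r+1$, maximizing over its linear span gives $u(1)\le(r+1)/4$, as used in Section 4. It remains to prove $\mathfrak M_n^*\ge cu(1)/N$.

*The prior.* Fix a small $t\le\tau$, and choose $g$ and a list with value at least $u(t)/2$. Repeat every point $q$ times so that the new length $N_2$ lies in $[N,2N)$. A sum of $q$ signs dominates $\sqrt{q/2}\,\epsilon$. Testing $d/\sqrt{2q}$ shows that the new list has $\mathbb E\Psi(t\epsilon)\ge u(t)/4$.

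Draw independent signs $\sigma_j$. Given $\sigma$, the mother distribution picks $j$ uniformly, takes a fixed distribution with embedding $x_j$, and assigns a label with mean $\vartheta(g(x_j))+t\sigma_j$. The label is then corrupted independently of $j$ and of the sample. We reveal the indices $j$ to the learner, which can only help. The samples $\mathcal S_i$ then carry no further information.

*The posterior.* Given the indices, the posterior means $\hat\sigma_j$ are independent and centered. Since $|\rho|\le1-|\beta|$, we have $1+a(\beta+\rho\vartheta)\ge2\tau(1+a\beta)$ for $a=\pm1$. So the squared Hellinger distance between the two possible laws of one noisy label is at most
$$
\sum_{a=\pm1}\frac{\rho^2t^2}{2\tau(1+a\beta)}=\frac{\kappa t^2}{\tau}.
$$
The conditional second moment of $\hat\sigma_j$ is at most the squared Hellinger distance for all labels with index $j$. This distance is subadditive, and the expected number of such labels is at most $1/\kappa$. Hence $\mathbb E\hat\sigma_j^2\le t^2/\tau$.

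Put
$$\tilde\Psi(v)=\sup_f\sum_j\big[v_j\{\varphi_o(f(x_j))-\varphi_o(g(x_j))\}-b(f(x_j),g(x_j))\big].$$
The Bayes risk equals $\{\mathbb E\tilde\Psi(t\sigma)-\mathbb E\tilde\Psi(t\hat\sigma)\}/N_2$. By symmetrization, contraction in both directions, (S.9) and the scaling of $\Psi$,
$$
N_2\,\mathfrak M_n^*\ge cu(t)-C\,\mathbb E\Psi(t\hat\sigma\epsilon). \tag{S.14}
$$

Fix an integer $r\ge2$, and take $t^2\le\tau r^{-5}$. The set $B=\{j:|\hat\sigma_j|>1/r\}$ then satisfies $\mathbb P(j\in B)\le r^{-3}$. By convexity and contraction,
$$
\mathbb E\Psi(t\hat\sigma\epsilon)\le2u(t)/r+2\,\mathbb E\Psi(t\epsilon1_B). \tag{S.15}
$$

*The sparse term.* Take $r$ independent copies $(B_a,\epsilon^a)$ of $(B,\epsilon)$, and let $d^a$ attain $\Psi(t\epsilon^a1_{B_a})$. Form a list containing $r^2$ copies of $x_j$ for each pair $(a,j)$ with $j\in B_a$. Its expected length is at most $2N$, so its expected value is at most $3u(t)$. Replacing each sum of $r^2$ signs by $(r/\sqrt2)\epsilon_j^a$ gives
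$$
3u(t)\ge\mathbb E\sup_d\sum_{a\le r}\sum_{j\in B_a}\Big(\frac{tr}{\sqrt2}\epsilon_j^ad_j-r^2d_j^2\Big).
$$

Test $d=(4\sqrt2\,r)^{-1}\sum_ad^a$, which is admissible by convexity. The cross terms of the linear part have mean zero, so that part has mean $\frac r8\mathbb E\langle t\epsilon^11_{B_1},d^1\rangle$. Since $B_a$ is independent of the other copies, the quadratic part has mean at most
$$\frac r{32}(2+2r^2r^{-3})\,\mathbb E\|d^1\|_2^2\le\frac r8\,\mathbb E\|d^1\|_2^2 .$$
Therefore $\mathbb E\Psi(t\epsilon1_B)\le24u(t)/r$.

Choose $r$ to be a large constant, and then $t$ a small constant. Inequalities (S.14) and (S.15) give $\mathfrak M_n^*\ge cu(t)/N\ge ct^2u(1)/N$. Together with (S.13), this proves part (c). ∎

## References

Bachoc, F., L. Béthune, A. González-Sanz, and J.-M. Loubes (2023). Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.

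Bartlett, P. L., M. I. Jordan, and J. D. McAuliffe (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association 101*, 138–156.

Bednorz, W. and R. Latała (2014). On the boundedness of Bernoulli processes. *Annals of Mathematics 180*, 1167–1203.

Bednorz, W. and R. Martynek (2022). The suprema of infinitely divisible processes. *Annals of Probability 50*. arXiv:2008.09876.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Coudray, O., C. Keribin, P. Massart, and P. Pamphile (2022). Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics 1*, 209–230.

Fiedler, C. (2026). Statistical learning theory for distributional classification. arXiv:2601.14818.

Hu, P. and G. Y. Yi (in press). Addressing label noise in causation classification via kernel embeddings. *Statistica Sinica*. doi:10.5705/ss.202023.0202.

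Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics 34*, 2593–2656.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces.* Springer.

Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

Lopez-Paz, D., K. Muandet, B. Schölkopf, and I. Tolstikhin (2015). Towards a learning theory of cause-effect inference. In *International Conference on Machine Learning*, pp. 1452–1461.

Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis 6*, 556–571.

Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research 4*, 839–860.

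Natarajan, N., I. S. Dhillon, P. Ravikumar, and A. Tewari (2013). Learning with noisy labels. In *Advances in Neural Information Processing Systems*, Volume 26.

Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *ACM-SIAM Symposium on Discrete Algorithms*.

Reeve, H. W. J. and A. Kabán (2019). Classification with unknown class-conditional label noise on non-compact feature spaces. arXiv:1902.05627.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems* (2nd ed.). Springer.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

van Rooyen, B. and R. C. Williamson (2018). A theory of learning with corrupted labels. *Journal of Machine Learning Research 18*(228), 1–50.
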